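\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{topsep=2pt, itemsep=1pt}

\newcommand{\mc}{\mathcal}
\newcommand{\msf}{\mathsf}
\newcommand{\single}{\Pi_{\msf{single}}}
\newcommand{\Clc}{C_{\msf{lc}}}
\newcommand{\Cfs}{C_{\msf{fs}}}
\newcommand{\Ctx}{C_{\msf{tx}}}
\newcommand{\Cro}{C_{\msf{ro}}}
\newcommand{\Cltx}{C_{\msf{ltx}}}
\newcommand{\umax}{U^{\msf{max}}}
\newcommand{\umin}{U^{\msf{min}}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the Single Pool Equilibrium of FruitChains:\\ a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

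\begin{abstract}
Mining pools concentrate control over Proof-of-Work blockchains. Stouka and Zacharias [CSF 23] argued that FruitChain is no exception, because miners gain by sharing the cost of preparing their puzzle. Their main theorem states that a single pool of all $n$ miners is an equilibrium with virtual payoffs against coalitions of at most $n-1$ miners, with an explicit additive error $\epsilon'$.

That theorem cannot be proved at full strength: we give two counterexamples to it as printed. We then give a short proof of a corrected version. Under the modelling conventions of the original proof, we bound the gain of every such coalition by $\epsilon'$ plus explicit terms for skipped hash queries, withheld blocks and delayed fruits.

The original inequality follows, with the same $\epsilon'$, for coalitions of $n-1$ miners that withhold no blocks and delay no fruits, provided a query costs at most a $1-2/n$ fraction of its expected reward. This covers every strategy whose profit the original proof computes, and adaptive strategies as well. If no fruits are delayed, the inequality also follows for all coalition sizes once the free parameter in $\epsilon'$ exceeds an explicit threshold.
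\end{abstract}

\section{Introduction}\label{sec:intro}

In Bitcoin~\cite{Nak}, a miner working alone is paid rarely, so miners join pools. The FruitChain protocol of Pass and Shi~\cite{PS} rewards easy puzzle solutions, called \emph{fruits}, which gives even small miners a steady income. Stouka and Zacharias~\cite{SZ} pointed out that another reason for pooling remains. Before hashing, a miner must prepare an \emph{instance} of the puzzle, and a pool pays for this only once. They defined a pool $\single$ containing all $n$ miners. Their Theorem~1 states that it is an \emph{equilibrium with virtual payoffs} (EVP), with an additive error $\epsilon'$ that depends on a parameter $\delta$.

Their proof lists twelve deviations and argues that three of them suffice. It then distinguishes three ranges for the round in which the coalition leaves the pool. In each range it maximizes a function of the number of hash queries, and it treats small numbers of queries separately.\\[2pt]
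\indent\emph{Our results.}
We replace this analysis by a direct count, and we correct the statement.
\begin{enumerate}
\item For coalitions of any size $t\le n-1$ that obey the conventions of the original proof (Definition~\ref{def:regular}), we bound the gain by $\epsilon'$ plus a linear function of three counters: skipped queries, withheld blocks and delayed fruits (Theorem~\ref{th:main}). The strategy may be adaptive.
\item For these adversaries, we deduce the original inequality with the original $\epsilon'$ in two cases (Corollary~\ref{cor:main}). The first allows every $\delta$ in the original range. It needs a large coalition that withholds no blocks and delays no fruits, and it contains the case computed in~\cite{SZ}. The second allows every $t\le n-1$. It needs $\delta$ above a threshold and no delayed fruits.
\item We show that the printed theorem is false (Proposition~\ref{prop:false}). A coalition of $n/8$ miners can gain far more than $\epsilon'$ by not mining, and a coalition of $n-1$ miners can do so by discarding blocks.
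\end{enumerate}

The idea of the proof is as follows. While the pool stands, the coalition owns a $t/n$ share of the work of $n$ miners. Afterwards it owns all the work of $t$ miners. These amounts are equal, so the round in which the pool breaks cancels from the count. We then charge whatever the coalition saves by idling to the individual queries that it skips. The resulting bound is linear, so there is nothing to optimize, and deviations need not be listed.\\[2pt]
\indent\emph{Other related work.}
The closest work is~\cite{SZ}, and we know of no other proof of its theorem. We keep its plan of bounding the honest profit from below and the deviating profit from above. We also keep its observation that rewards cover the leader's costs with overwhelming probability. The comparison of shares above appears there, for $t=n-1$, within one of the three cases. We use none of its claims as a lemma.

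The EVP notion is due to Kiayias and Stouka~\cite{KS}. Fixing a few typical events and then arguing deterministically follows Garay, Kiayias and Leonardos~\cite{GKL}, and we handle adaptivity by Doob's optional skipping principle~\cite{Doob}. Our counterexamples apply known ideas to this pool. The first is free riding in a team~\cite{Hol}. The second is block withholding~\cite{Ros}. Sliwinski and Wattenhofer~\cite{SW} already noted that FruitChain does not reward blocks, and that mining only fruits saves effort.

\section{Framework}\label{sec:framework}

Sections~\ref{sec:framework}--\ref{sec:single} recall the model of~\cite{SZ}.

\subsection{Notation}
Let $\kappa$ be the security parameter, $L=\log\kappa$ and $x^+=\max\{x,0\}$. Asymptotic notation refers to $\kappa\to\infty$, and $\kappa$ is taken sufficiently large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $e^{-\omega(L)}$.

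\subsection{Protocol Execution Model}
An \emph{$N$-admissible} environment runs $n$ parties for $N>\kappa$ synchronous rounds. In each round, each party may make $q$ queries to a random oracle, at cost $\Cro$ each. The numbers $N,n,q$ are polynomially bounded in $\kappa$. A message \emph{diffused} by an honest party reaches everyone by the end of the round.

An adversary $\mc A$ controls a fixed coalition of $t$ parties, $1\le t\le n-1$, and chooses the order of delivery within a round. We put $\alpha=t/n$. The adversary $\mc H$ controls the same coalition and follows the protocol, delivering its own messages first.

\subsection{Equilibria with Virtual Payoffs}
The \emph{profit} of the coalition is its rewards minus the cost of its oracle queries. Rewards depend on whose ledger is consulted. We write $\umax(\mc A)$ and $\umin(\mc A)$ for the largest and smallest profit over the honest parties' views in the execution with $\mc A$. We need only the case of zero multiplicative error.

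\begin{definition}[\cite{KS}]
A protocol is an \emph{$(n-1,0,\epsilon')$-EVP} for a class of environments and polynomial-time adversaries if, for each of them and each coalition of at most $n-1$ parties,
\begin{equation}\label{eq:evp}
\umax(\mc A)\le\umin(\mc H)+\epsilon'\qquad\text{w.o.p.}
\end{equation}
\end{definition}

\section{The FruitChain Protocol}\label{sec:fruit}

A mining query consists of an instance and a $\kappa$-bit nonce, which honest parties choose at random. A new query yields a fruit with probability $p_f$ and a block with probability $p_b$. The instance fixes the chain being extended, the fruits that a new block would contain, and a record of transactions naming a beneficiary. These come from the oracles $\mc O_{\msf{lc}}$, $\mc O_{\msf{fs}}$ and $\mc O_{\msf{tx}}$, at costs $\Clc$, $\Cfs$ and $\Ctx$. A solo miner prepares its own instance, with itself as beneficiary.

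A party's ledger is the longest valid chain it has received. Each distinct fruit in the ledger pays $R_f$ to its beneficiary, and blocks pay nothing further. We put
\[
g=p_fR_f,\qquad C=\Clc+\Cfs+\Ctx,\qquad \beta=1-(1-p_b)^{nq}.
\]
Thus $g$ is the expected reward of a query.

Throughout we assume $n>L^4$ and $qp_f=\omega(1/L)$. Both assumptions are implicit in~\cite{SZ}. The first makes the denominator in hypothesis (i) below positive. The second says that $e^{-qp_fL^2/2}$ is negligible, which is asserted in the proof of \cite[Claim~1.1]{SZ}.

\section{The Single Pool Protocol}\label{sec:single}

\subsection{Protocol Description}
One party is the \emph{leader} and the others are \emph{members}. The protocol $\single$ has four rules.
\begin{enumerate}
\item In each round the leader queries $\mc O_{\msf{fs}}$ and $\mc O_{\msf{tx}}$, and also $\mc O_{\msf{lc}}$ if a block was diffused in the previous round. It sends the resulting instance, with itself as beneficiary, to the members.
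\item Every party makes $q$ queries on this instance. It diffuses all the fruits it finds, and the first block it finds in the round.
\item In the round after a block is diffused, the leader computes the reward of the block's fruits minus the instance costs accrued since the previous payment. If the result is $x$, it pays $x^+/n$ to every member. Each member checks the payment at cost $\Cltx$.
\item A party leaves the pool for good, and mines solo, if a fruit or block diffused in the previous round does not carry that round's instance. A member also leaves if it receives no instance or a wrong payment.
\end{enumerate}
We read the rules as the analysis in~\cite{SZ} does. Payments are final when made. Invalid objects and relayed copies are ignored. A fruit diffused in the pool is recent enough to enter the first block of a later round.

\subsection{Payments}
Let $F_T$ be the number of fruits mined in round $T$. Let $B_T=1$ if a block is diffused in round $T$, and $B_T=0$ otherwise. Put $F_0=B_0=0$. The instance of round $T+1$ costs
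\[
k_T=\Cfs+\Ctx+B_T\Clc\le C.
\]
Suppose that the pool diffuses blocks in rounds $b_1<b_2<\cdots$. Put $b_0=0$ and $I_i=\{b_{i-1},\dots,b_i-1\}$. The $i$-th payment is made in round $b_i+1$ and is based on
\begin{equation}\label{eq:x}
x_i=R_f\cdot\#\{\text{fruits diffused during }I_i\}-\sum_{T\in I_i}k_T .
\end{equation}
Net of instance costs, the coalition obtains $\alpha x_i^+$ if the leader is honest, and $x_i-(1-\alpha)x_i^+$ if the leader is corrupted and pays correctly. Both amounts lie between $\min\{x_i,\alpha x_i\}$ and $\alpha x_i^+$.

\section{$\single$ as an EVP}\label{sec:evp}

Theorem~1 of~\cite{SZ} assumes
\[
\text{(i) } g>\frac{C}{(1-L/\sqrt[4]{n})\sqrt n\,q}+\Cro,\qquad
\text{(ii) } p_b=\Omega\Big(\frac1{nq}\Big),\qquad
\text{(iii) } p_f<\frac12 .
\]
It asserts that $\single$ is an $(n-1,0,\epsilon')$-EVP for every $\delta\in[L/\sqrt[4]{Nn},1)$, where
\begin{align*}
\epsilon'={}&\Big(\big(\tfrac{L}{\sqrt{Nn}}+\delta\big)N+L^2\big(1+\tfrac1{p_f}\big)-\big(\tfrac{L^3}{\sqrt{Nn}}+1+\delta\big)\Big)(n-1)qg\\
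&+\tfrac{n-1}{n}\Big(2L\sqrt N+1-\tfrac{L}{\sqrt N}\Big)\beta\Clc+\Lambda+\tfrac{L^2}{n}(\Cfs+\Ctx),\\
\Lambda={}&\big(1+\tfrac{L}{\sqrt N}\big)N\beta(n-1)\Cltx .
\end{align*}
The environment must activate the leader first in each round. The adversary must be \emph{$\mc O_{\msf{tx}}$-respecting}, meaning that every pool and every solo miner queries $\mc O_{\msf{tx}}$ in every round.

The proof in~\cite{SZ} relies on some conventions about the adversary, which we make explicit.

\begin{definition}\label{def:regular}
A polynomial-time adversary is \emph{regular} if the following hold.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item A corrupted leader sends an honest member either the prescribed instance or none.
\item Instances are not free. The coalition makes the queries of rule~1 in every round in which it supplies the pool's instance, or mines without having received one from an honest leader.
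\item Whatever the coalition diffuses reaches all honest parties in that round.
\end{enumerate}
\end{definition}

None of the deviations D1--D12 listed in~\cite{SZ} has the leader send an altered instance or uses selective delivery. Condition (A2) is how that proof treats the omission of an instance oracle (D9--D11). A regular adversary may skip queries and checks, mine on other instances, fork, underpay, leave, and discard or delay what it mines, all adaptively.

We measure its behavior by three random variables:
\begin{itemize}
\item $S$ is the number of its $Ntq$ random oracle queries that it \emph{skips}, where a repeated query counts as skipped;
\item $D$ is the number of rounds in which some query yields a block but no block is diffused;
\item $H$ is the number of \emph{late} fruits, that is, fruits diffused after the round in which they were mined.
\end{itemize}
We also put
\[
\gamma=\frac{CL^2}{nq},\qquad E=(\delta Np_f+L^2)(n-1)qR_f .
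\]
Here $\gamma$ will bound the instance cost saved per skipped query, and $E$ is the part of $\epsilon'$ that absorbs our error terms.

\begin{theorem}\label{th:main}
Assume \textup{(i)} and \textup{(ii)}, and let $\delta\in[L/\sqrt[4]{Nn},1)$. For every $N$-admissible environment that activates the leader first, and every regular adversary $\mc A$ controlling $t\le n-1$ parties, w.o.p.
\[
\umax(\mc A)\le\umin(\mc H)+\epsilon'+\Delta-\tfrac12E,
\quad\text{where}\quad
\Delta=S\big(\Cro+\gamma-\tfrac tn g\big)+D\Clc+HR_f .
\]
\end{theorem}

\begin{proof}
We compare both profits with
\[
V=Ntq(g-\Cro)-\alpha NK,\qquad\text{where } K=\Cfs+\Ctx+\beta\Clc .
\]

\emph{Error terms.} Since $qp_f=\omega(1/L)$, we can fix an integer $\ell=o(L^2)$ with $\ell\min\{1,qp_f\}=\omega(L)$. The lower bound on $\delta$ gives $2E\ge L(Nn)^{3/4}qg+L^2nqR_f$, and (i) gives $C\le\sqrt n\,qg\le nqR_f$. Hence
\begin{equation}\label{eq:small}
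\ell nqR_f,\quad LR_f\sqrt{Nnqp_f},\quad LC\sqrt{N\ell},\quad C\min\{N,3\ell n\}\quad\text{are all } o(E).
\end{equation}
For the middle two terms use $N>\kappa$. For the last use $\min\{N,3\ell n\}\le N^{3/4}(3\ell n)^{1/4}$.

\emph{Typical events.} List the new random oracle queries of each round in order. Then pad the list to $nq$ \emph{slots} with \emph{dummy} queries, whose random answers nobody sees. The answers in all $Nnq$ slots are independent and uniform. Honest queries have random nonces, so w.o.p.\ they are all new and there are exactly $S$ dummies. By Appendix~\ref{app:chernoff}, each of the following holds w.o.p.
\begin{enumerate}[label=(G\arabic*)]
\item Fix $p\in\{p_f,p_b\}$ and a rule that selects slots before seeing their answers. If it selects $m$ slots, they yield $mp\pm L\sqrt{Nnqp}$ fruits or blocks, respectively.
\item The number $W$ of rounds in which some slot yields a block is $N\beta\pm\beta L\sqrt N$.
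\item In every round, the first $\lceil nq/2\rceil$ slots yield fruits worth at least $C$. If $p_b>\ell/(nq)$, they also yield a block.
\item Fix $h$ parties that follow the protocol. Each of them mines a fruit in any $\ell$ consecutive rounds, and one of them mines a block in any $\lceil \ell n/h\rceil$ consecutive rounds.
\end{enumerate}
The rest of the proof is deterministic.

\begin{claim}\label{cl:honest}
W.o.p., $\umin(\mc H)\ge V-\Lambda-o(E)$.
\end{claim}
\noindent\textit{Proof of Claim~\ref{cl:honest}.}
Nobody leaves, and every fruit is diffused at once. By (G3), $R_fF_T\ge k_T$ for all $T\ge1$. So \eqref{eq:x} gives $x_1\ge-C$, and $x_i\ge0$ for $i\ge2$. By (G4), the payments cover all but the last $O(\ell)$ rounds. There are at most $W$ payments to check, and $tW\Cltx\le\Lambda$ by (G2). The profit is therefore at least
\begin{equation}\label{eq:lower}
\alpha\sum_{T=1}^N(R_fF_T-k_T)-(Ntq-S)\Cro-\Lambda-O(\ell nqR_f).
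\end{equation}
Here $S=0$ and $\sum_TB_T=W$. By (G1), (G2) and~\eqref{eq:small}, the sum in~\eqref{eq:lower} is $N(nqg-K)\pm o(E)$.\hfill$\dashv$

\begin{claim}\label{cl:dev}
W.o.p., $\umax(\mc A)\le V+\Delta+o(E)$.
\end{claim}
\noindent\textit{Proof of Claim~\ref{cl:dev}.}
Call a round $T\in\{1,\dots,N-1\}$ \emph{busy} if the coalition skips fewer than $tq/\ell$ queries in each of the rounds $T$ and $T+1$. At most $1+2\ell S/(tq)$ of the rounds $1,\dots,N$ are not busy. Put $k'_T=k_T$ if $T$ is busy, and $k'_T=0$ otherwise. A busy round has no dummy among its first $\lceil nq/2\rceil$ slots. So (G3) gives $R_fF_T-k'_T\ge0$ for every $T$.

Let $\tau$ be the first round in which an honest party leaves, with $\tau=N+1$ if none does. Let $b$ be the last round before $\tau-1$ in which a block is diffused, with $b=0$ if there is none. Put $u=\min\{\tau+\ell,N+1\}$. A departing leader stops sending instances, and by (G4) a departing member diffuses a fruit on its own instance within $\ell$ rounds. Thus all honest parties mine solo from round $u$ on. Also, (G4) with $h=n-t$ gives
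\[
u-b\le\frac{\ell n}{n-t}+2+\ell\le\frac{3\ell}{1-\alpha}\le 3\ell n.
\]

Credit the coalition with $R_f$ for every late fruit. Its other income, net of instance costs, is bounded as follows.
\begin{itemize}
\item \emph{Rounds $T<b$} are covered by correct payments. Apart from late fruits, $x_i$ is at most $\sum_{T\in I_i}(R_fF_T-k'_T)$. This sum is nonnegative, so it bounds $x_i^+$ as well. These rounds therefore contribute at most $\alpha\sum_{T<b}(R_fF_T-k'_T)$.
\item \emph{A round $b\le T<u$} contributes at most $R_fF_T\le\alpha(R_fF_T-k'_T)+(1-\alpha)nqR_f+C$. Over these rounds, the excess above $\alpha(R_fF_T-k'_T)$ totals at most $3\ell nqR_f+C\min\{N,3\ell n\}=o(E)$.
\item \emph{A round $T\ge u$} brings the coalition only the fruits it mines itself, say $F'_T$ of them. If $T$ is busy, the coalition mines in round $T+1$, and so pays $k_T$ by (A2). The contribution is at most $R_fF'_T-\alpha k'_T$.
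\end{itemize}
Adding these bounds and subtracting the cost of the queries, we get
\begin{equation}\label{eq:upper}
\umax(\mc A)\le R_f\Big(\alpha\sum_{T<u}F_T+\sum_{T\ge u}F'_T\Big)-\alpha\sum_Tk'_T-(Ntq-S)\Cro+HR_f+o(E).
\end{equation}

\emph{Rewards.} Whether $T<u$ is known when round $T$ begins, so (G1) applies to both sums of fruits. Let $S_1$ and $S_2$ count the queries skipped before round $u$ and from round $u$ on. Up to $o(E)$, the first term of~\eqref{eq:upper} is $g$ times
\begin{equation}\label{eq:rewards}
\alpha\big((u-1)nq-S_1\big)+(N-u+1)tq-S_2=Ntq-\alpha S_1-S_2\le Ntq-\alpha S .
\end{equation}
The round $u$ has cancelled because $\alpha n=t$.

\emph{Costs.} A busy round counted by $W$ has $B_T=1$, unless it is counted by $D$ or all its blocks come from dummies. Let $X$ count the busy rounds of the last kind. If $p_b>\ell/(nq)$, then $X=0$ by (G3). Otherwise, (G1) applied to the dummies gives $X\le\ell S/(nq)+L\sqrt{N\ell}$. By (G2) and~\eqref{eq:small},
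\begin{equation}\label{eq:costs}
\begin{split}
\alpha\sum_Tk'_T&\ge\alpha\Big(N(\Cfs+\Ctx)+(W-D-X)\Clc-\Big(1+\frac{2\ell S}{tq}\Big)C\Big)\\
&\ge\alpha NK-D\Clc-\frac{3\ell C}{nq}\,S-o(E).
\end{split}
\end{equation}
Since $3\ell\le L^2$, substituting \eqref{eq:rewards} and \eqref{eq:costs} into \eqref{eq:upper} proves the claim.\hfill$\dashv$

\smallskip
The claims give $\umax(\mc A)-\umin(\mc H)\le\Delta+\Lambda+o(E)$. Since $N\ge L^2\ge2$, the first large bracket in $\epsilon'$ is at least $\delta N+L^2/p_f$. The other terms of $\epsilon'$ are nonnegative, so $\epsilon'\ge E+\Lambda$. The theorem follows.
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{th:main}, inequality~\eqref{eq:evp} holds with the $\epsilon'$ of~\cite{SZ} in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $D=H=0$ and $t\ge n(\Cro+\gamma)/g$. The condition on $t$ holds for $t=n-1$ whenever $\Cro\le(1-2/n)g$.
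\item $H=0$ and $\delta\ge\big((\Cro+\gamma)/g\big)^2+3\Clc/(nqg)$. For such $\delta$, therefore, $\single$ is an $(n-1,0,\epsilon')$-EVP for regular adversaries that delay no fruits.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Here $\Delta\le0$. For the second sentence, put $y=L/\sqrt[4]n<1$. By (i), $\gamma\le y^2(1-y)(g-\Cro)\le(g-\Cro)/2$. Hence $\Cro+\gamma\le(g+\Cro)/2\le(1-1/n)g$.

(b) We have $S\le\alpha Nnq$, $D\le N$ and $\alpha(\Cro+\gamma-\alpha g)\le(\Cro+\gamma)^2/(4g)$. Hence $\Delta\le\delta Nnqg/3\le E/2$.
\end{proof}

The only profit of a deviating coalition computed in~\cite{SZ} is that of its Claim~1.2. There $t=n-1$, the coalition makes a fixed number of queries per round and leaves at a fixed round, and $D=H=0$. That claim also assumes an inequality implying $g>3\Cro$, which does not follow from (i). Its setting is thus contained in case (a).

\begin{remark}
If $t=n-1$ and $\delta\ge2/(\sqrt n-1)$, then under the other hypotheses of Theorem~\ref{th:main}, inequality \eqref{eq:evp} holds for every adversary, regular or not. Indeed, the coalition earns at most $R_f$ for each fruit mined by anyone. So (G1) and $g>\Cro$ give
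\[
\umax(\mc A)\le(Nnq-S)g-(Ntq-S)\Cro+o(E)\le V+N(qg+C)+o(E).
\]
Now $N(qg+C)\le N(1+\sqrt n)qg\le E/2$, and Claim~\ref{cl:honest} finishes the argument.
\end{remark}

Finally, we show that neither the term in $S$ nor the term in $D$ can be removed from Theorem~\ref{th:main}.

\begin{proposition}\label{prop:false}
There are parameters satisfying \textup{(i)--(iii)}, and a $\delta$ in the stated range, for which each of the following adversaries has $\umax(\mc A)>\umin(\mc H)+\epsilon'$ w.o.p.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The coalition consists of $n/8$ members, who make no random oracle queries.
\item The coalition consists of all $n-1$ members, of whom a fixed $n/2$ discard their blocks.
\end{enumerate}
In all other respects the coalition follows the protocol. Both adversaries are regular and $\mc O_{\msf{tx}}$-respecting, so Theorem~1 of~\cite{SZ} is false as printed.
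\end{proposition}
\begin{proof}
Let $n$ be the power of two in $[\kappa,2\kappa)$, and take
\begin{gather*}
N=\kappa^2,\quad q=1,\quad p_b=1/n,\quad p_f=1/4,\quad R_f=4,\quad \delta=L/\sqrt[4]{Nn},\\
\Cro=1/4,\quad \Clc=\sqrt n/4,\quad \Cfs=\Ctx=1,\quad \Cltx=1/n .
\end{gather*}
Then $g=1$, the right side of (i) tends to $1/2$, and $\epsilon'=O(LNn^{1/4})=o(N\sqrt n)$. Claim~\ref{cl:dev} applied to $\mc H$ gives $\umin(\mc H)\le V+o(E)$, where $V=N(\frac34t-\alpha K)$.

Under either adversary, nobody leaves, and the honest leader queries $\mc O_{\msf{tx}}$ in every round. Every fruit is diffused at once, and at least $n/2$ fixed parties follow the protocol. This is all that the derivation of \eqref{eq:lower} used, so \eqref{eq:lower} bounds the coalition's profit from below. Moreover, $\sum_TF_T$ and $\sum_TB_T$ are binomial. By \eqref{eq:chernoff} and \eqref{eq:small}, replacing them by their means changes the bound by $o(E)$ w.o.p.

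In case (a), a round has $7n/8$ queries, none paid for by the coalition, and $k_T$ has mean at most $K$. The profit is at least $N(\frac78t-\alpha K)-O(\epsilon')$. The gain is thus at least $Nn/64-O(\epsilon')$.

In case (b), the fruits and queries are distributed as under $\mc H$, but $B_T$ has mean $\beta'=1-(1-1/n)^{n/2}$. The gain is at least $\alpha N(\beta-\beta')\Clc-O(\epsilon')$. Since $\beta-\beta'\to e^{-1/2}-e^{-1}>0.23$, this exceeds $N\sqrt n/20$.
\end{proof}

These adversaries are instances of the deviations D3 and D4 of~\cite{SZ}. The first is missed there because a small coalition is enlarged to $n-1$ parties. This changes whose profits are added up, and the added parties bear the free riders' loss. The second is missed because withholding is compared with not mining at all, whereas a party can withhold its blocks and still be paid for its fruits.

\section{Discussion}\label{sec:discussion}

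The main point of~\cite{SZ} survives. Under the conditions of Corollary~\ref{cor:main}(a), even $n-1$ miners gain at most $\epsilon'$ by breaking away, whenever they choose to do so. What fails is stability against members who stay in the pool. They are paid whether or not they work, and each block costs them a chain update without earning a reward of its own.

Paying members for the fruits and blocks that they contribute is a natural repair, which we have not analyzed. Our bound for delayed fruits is also crude, since it credits the coalition with the full reward of each one. It would be interesting to find the exact gain from such delays.

\appendix
\section{Chernoff bounds}\label{app:chernoff}

We use the following consequence of \cite[Theorem~2.1]{JLR}. If $Y$ is binomial with mean at most $M$, and $0<\lambda\le M$, then
\begin{equation}\label{eq:chernoff}
\Pr\big[\,|Y-\mathbb{E}Y|\ge\lambda\,\big]\le2e^{-\lambda^2/(3M)} .
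\end{equation}
\begin{enumerate}[label=(G\arabic*)]
\item Each selected answer is uniform given everything before it. So the selected answers, continued by fresh samples, form an independent uniform sequence. Apply \eqref{eq:chernoff} to each of its first $Nnq$ prefixes, with $M=Nnqp\ge L^2$ and $\lambda=L\sqrt M$. The total failure probability is at most $2Nnq\,e^{-L^2/3}$.
\item The variable $W$ is binomial with mean $M=N\beta$. With $\lambda=\beta L\sqrt N$, the failure probability is at most $2e^{-\beta L^2/3}$, and $\beta=\Omega(1)$ by (ii).
\item Take $M=\lceil nq/2\rceil p_f$ and $\lambda=M/2$. Except with probability $2Ne^{-nqp_f/24}$, these slots yield fruits worth at least $nqg/4\ge\sqrt n\,qg\ge C$ in every round. Note that $nqp_f\ge L^3$. The assertion about blocks fails with probability at most $Ne^{-\ell/2}$.
\item Apart from the negligible probability of a repeated query, a union bound over parties and starting rounds gives failure probability at most $Nn\,e^{-\ell qp_f}+Ne^{-\ell nqp_b}$. This is negligible by (ii) and the choice of $\ell$.
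\end{enumerate}

\end{document}
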